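# Norm Thresholds for Unsupervised Object Detection in Sparse Scenes at Any Receptive Field Size

Claude

*Autonomous unpublished manuscript*

## Abstract

The known position guarantee for keypoint autoencoders depends on receptive field sizes, and says nothing once the networks see the whole image. We show that in sparse scenes a bound on the decoder's weights can replace locality. Let $N$ be the number of pixels and $\Lambda$ the product of the decoder's spectral norms, each counted as at least one. Suppose that a fixed number of small objects, of arbitrary appearance but fixed minimum contrast, are placed uniformly on a static background. For any encoder and any decoder with $L$ hidden layers of smooth units, accurate pixelwise reconstruction from as many bounded heatmap slots as objects forces each slot to decode to exactly one object. The exceptional scenes have probability $O(\Lambda^{8L+8}/N)$, whatever the width or connectivity. For smooth convolutional decoders, pixel-valued keypoints and distinct rigid objects on a black background, the probability improves to $O(\Lambda^4/N)$, and the keypoints equal the true positions up to a fixed permutation and fixed shifts. This threshold is sharp: at $\Lambda=O(N^{1/4})$, a decoder can reconstruct from keypoints each of which is independent of each object's position. With ReLU this happens at constant norm, but a bound on the number of units that switch state restores detection. The main tool is a worst-case bound on the effective receptive field of a deep network.

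## 1 Introduction

A keypoint autoencoder compresses an image to a few locations, draws them as heatmaps, and reconstructs the image from the heatmaps [1, 2]. The locations often follow objects, although no labels are used. Longa and Henriques [3] explained this by locality. For objects of size $s_o$, and encoder and decoder receptive fields of sizes $s_\psi$ and $s_\phi$, they bound the position error by

$$\min\Big(\frac{s_\psi}{2}+\frac{s_o}{2}-1,\ \frac{s_\phi}{2}-\frac{s_o}{2}+\Delta_G\Big),\tag{1}$$

where $\Delta_G$ accounts for the width of the heatmaps.

Many networks have receptive fields that span the image. Then (1) is vacuous, and the difficulty is real. For two objects at $u_1,u_2$ in a periodic image, the keypoints

$$z_1=2u_1-u_2,\qquad z_2=2u_2-u_1\tag{2}$$

are translation equivariant and, for suitable image sizes, lose no information. Neither of them follows an object. Is a restricted architecture needed to exclude such codes?

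We show that it is not. Decoding such a code requires large weights or, with ReLU, a large number of units that switch state. Below these thresholds even a fully-connected decoder has a small *effective* receptive field, and the same field works for all codes. Reconstruction then certifies detection, image by image. The results concern a few small objects in a large image, and scenes in which objects overlap are counted among the exceptions.

Our contributions are:

1. A detection guarantee for arbitrary encoders and norm-bounded decoders of any width and connectivity, with smooth activations or few switching ReLUs (thm. 4.1). Objects may deform, change appearance or be identical.
2. Exact recovery of positions, up to a fixed permutation and fixed shifts, for smooth convolutional decoders with $\Lambda=o(N^{1/4})$, pixel-valued keypoints and distinct rigid objects (thm. 4.4).
3. Constructions showing that the exponent $1/4$ is optimal, that the ReLU condition cannot be dropped, and that the threshold for general smooth decoders is $N^{\Theta(1/L)}$ (thm. 5.1).

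## 2 Related Work

**Object Detection.** Keypoint bottlenecks go back to spatial autoencoders [1] and landmark discovery [2], and can also carry appearance vectors [4]. The closest work is [3], from which we take the architecture and the question. Its theorem uses convolutional networks on both sides and distinct objects, and is informative when at least one receptive field is small. Theorem 4.1 needs none of these, but asks for more varied positions. Blum and Ravichandran [5] give combinatorial algorithms for well-structured objects under occlusion, which is a different question from what an autoencoder must learn.

**Identifiability in Representation Learning.** Objects are identifiable when the decoder is constrained to be compositional [6] or additive [7], or to have interactions of bounded order between slots [8]. Brady et al. [9] discuss how to impose such constraints, and report that less constrained decoders can also generalise compositionally. Another approach assumes a mixture prior on the slots [10]. We impose no restriction on which slots may interact and assume no latent prior. Approximate compositionality and additivity are conclusions of our analysis. On the other hand, some of those models allow overlapping objects.

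**Effective Receptive Fields.** Luo et al. [11] and Donier [12] study how influence spreads through linear or random networks. Propagating squared weights through the layers, as we do, is familiar from such variance calculations. Our bound holds for arbitrary weights and for all admissible inputs simultaneously. We also use the principle that weakly overlapping signals pass almost additively through a nonlinearity, which is familiar from profile decompositions [13] and related to the near-linearity of wide networks [14]. Two of our constructions use chirps in the manner of Bluestein [15].

## 3 Method

**Scenes.** The pixels form $\Omega=\mathbb Z_M^2$, with $N=M^2$, the $\ell^\infty$ distance and translations $\tau_t$. An image is a map $x:\Omega\to\mathbb R^3$, and $|x(v)|$ is its largest colour component at $v$ in absolute value. Fix a background image $\beta$, a number of objects $n$, an object size $s_o=2s+1\ge3$, a contrast $\delta\le1$ and a tolerance $0<\varepsilon<\delta/10$.

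For $u\in\Omega^n$, let $B_j$ be the $s_o\times s_o$ box centred at $u_j$. A *scene at $u$* is any image $x$ that equals $\beta$ outside the boxes and has, in each box, a pixel with $|x-\beta|\ge\delta$. For $J\subseteq[n]$, the image $x_J$ equals $x$ on $\bigcup_{j\in J}B_j$ and $\beta$ elsewhere.

Random positions are *$p$-spread* if $\Pr(u_j=v)\le p$ and $\Pr(u_j=v\mid u_i)\le p$ for all $v$ and all $i\ne j$. Independent uniform positions have $p=1/N$.

**From Images to Slots.** The decoder's input has $C$ channels. Fix an envelope $g:\Omega\to[0,\infty)$ and put $\Gamma=\max(1,C\sum_w g(w))$. A *slot at $z\in\Omega$* is any input $h$ with

$$|h(w,c)|\le g(w-z)\quad\text{for all } w,c.$$

A Gaussian heatmap of fixed width, with a sub-pixel centre and multiplied by a bounded appearance vector, is a slot with $\Gamma$ bounded independently of $N$.

A *code* is a list of slots $h_1,\dots,h_m$ at $z_1,\dots,z_m$. Write $h_J=\sum_{k\in J}h_k$. The code *reconstructs* $x$ if $\|\phi(h_{[m]})-x\|_\infty\le\varepsilon$. Our statements hold for all such codes, so the encoder is arbitrary.

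**From Slots to Images.** The decoder is

$$\phi=A_L\circ\sigma\circ A_{L-1}\circ\dots\circ\sigma\circ A_0,\qquad \Lambda=\prod_{l=0}^L\max(1,\|W_l\|),$$

where $A_l$ is any affine map, $W_l$ is its linear part and $\|\cdot\|$ is the spectral norm. Each hidden unit applies its own 1-Lipschitz activation. This includes fully-connected layers, convolutions with any kernel and padding, resampling, skip connections (identity units) and positional encodings (biases). We treat two cases.

- *Smooth decoders.* Every activation has a $\kappa$-Lipschitz derivative. An input is *admissible* if $\|h\|_2\le n\Gamma$, which holds for every sum of at most $n$ slots. Put $\rho=\kappa\Lambda n\Gamma$.
- *ReLU decoders.* Every activation is ReLU or the identity. An input $h$ *flips* a ReLU if its pre-activation is positive for exactly one of the inputs $h$ and $0$. Fix $f\ge1$. An input is *admissible* if it flips at most $f$ units in each layer. Put $\rho=\sqrt{2f}$.

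**The Convolutional Setting.** Our sharpest result concerns a special case close to [3]. All $W_l$ are circular convolutions, of any kernel size and with any number of channels. Biases and activations depend only on the channel. The code is a tuple $z\in\Omega^n$, and input channel $k$ is $\tau_{z_k}g$, where $g$ is a periodised Gaussian of fixed width with $\|g\|_2=1$. We write $\phi[z]$ for the output.

The background is zero. The objects are fixed images $o_j$ with values in $[0,1]$, supported within distance $s$ of the origin, such that

$$\|o_j\|_\infty\ge\delta,\qquad \|o_i-\tau_t o_j\|_\infty\ge\delta\ \text{ unless } i=j,\ t=0.\tag{3}$$

The positions are independent and uniform. The scene is $x(u)=\sum_j\tau_{u_j}o_j$ when the boxes are disjoint. Otherwise it is any image with values in $[0,1]$ supported on the boxes.

## 4 Theoretical Results

**Theorem 4.1 (Detection at Any Receptive Field Size).** *Let $\phi$ be a smooth or ReLU decoder, let the positions be $p$-spread, and put*

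$$T=3n^2\Gamma^2\Lambda^2(1+\rho)^{2L}/\varepsilon^2.$$

*There is a set $\mathcal E\subseteq\Omega^n$, not depending on the encoder or on the objects' appearances, with*

$$\Pr(u\in\mathcal E)\le5n^2s_o^4\,T^4p$$

*and the following property. Let $u\notin\mathcal E$, and let a code with $m\le n$ slots and admissible sum reconstruct a scene $x$ at $u$. Then $m=n$, and the slots can be renumbered so that:*

1. *$\|\phi(h_J)-x_J\|_\infty\le3\varepsilon$ for every $J\subseteq[n]$ with $h_J$ admissible.*
2. *If $h_j$ is admissible, every pixel maximising $|\phi(h_j)-\phi(0)|$ lies within $(s_o-1)/2$ of $u_j$.*

*For smooth decoders all the admissibility conditions hold automatically.*

The proof is in appendix A. By part 1, a slot decoded alone shows its object alone, and deleting slots deletes the corresponding objects, even if the decoder was never trained on such inputs. Part 2 gives a detector. Its error equals the encoder term of (1) for a $1\times1$ receptive field, although here both networks may see the whole image.

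The theorem rests on the following lemma.

**Lemma 4.2 (Worst-Case Effective Receptive Field).** *For a smooth or ReLU decoder there is a nonnegative matrix $S$, all of whose rows and columns have Euclidean norm at most $H=\Lambda(1+\rho)^L$, such that*

$$|\phi(h)-\phi(h')|\le S\,|h-h'|\quad\text{entrywise, for all admissible } h,h'.$$

The Lipschitz bound already shows that a slot strongly affects few pixels for each fixed code. That is not enough, because the other slots might steer those pixels anywhere, as decoding (2) requires. The lemma gives one set of at most $T$ pixels for each slot location, valid for all codes. Two randomly placed objects rarely meet a common set, so each object uses up a slot.

Substituting the two values of $\rho$ into theorem 4.1 gives the following rates.

**Corollary 4.3 (Failure Probability vs. Norm).** *Fix $n,s,\varepsilon,\kappa,L$ and let $p=O(1/N)$. Then $\Pr(u\in\mathcal E)$ is $O((\Lambda\Gamma)^{8L+8}/N)$ for smooth decoders and $O((\Lambda\Gamma)^8f^{4L}/N)$ for ReLU decoders.*

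Reconstruction is possible in this regime. If pixel values are bounded, a slot with $3s_o^2$ channels can store $x-\beta$ on one box, and an affine decoder of norm $s_o$ can paste it onto $\beta$.

The theorem also covers decoders conditioned on a second frame, as in [2], if that frame determines the background and the positions are $p$-spread given the frame. Features of the frame that are added to or concatenated with the layers only change the biases, on which $T$ does not depend. Appendix D treats layer normalisation and attention with bounded logits.

With weight sharing, the exponent no longer depends on depth and the latent variables themselves are identified.

**Theorem 4.4 (Exact Positions).** *In the convolutional setting, let $\phi$ be smooth. There are a permutation $\pi$, shifts $c_1,\dots,c_n\in\Omega$ and a set $\mathcal E\subseteq\Omega^n$ with*

$$\Pr(u\in\mathcal E)\le\frac{40\,n^6(s_o^2+\kappa^2L^2)}{\varepsilon^4}\cdot\frac{\Lambda^4}{N}\tag{4}$$

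*such that, whenever $u\notin\mathcal E$ and $z$ reconstructs $x(u)$,*

$$u_j=z_{\pi(j)}+c_j\quad\text{for all } j.\tag{5}$$

The proof is in appendix B. Intuitively, two randomly translated signals overlap very little, so the decoder is nearly a sum of translated templates. One typical reconstructed scene then determines which template contains which object, and where. The remaining ambiguity cannot be removed, since permuting or shifting input channels preserves $\Lambda$.

**Corollary 4.5 (Failure Probability vs. Loss).** *In theorem 4.4, let $\psi$ be any encoder and put $\mathcal L=\mathbb E\|\phi[\psi(x)]-x\|_2^2$. Then (5) fails with probability at most $\mathcal L/\varepsilon^2+\Pr(u\in\mathcal E)$. For fixed objects, some encoder and linear convolutional decoder achieve $\Lambda=O(1)$ and $\mathcal L=O(1/N)$. Consider any class that contains this pair and has smooth convolutional decoders with bounded $\Lambda,L,\kappa$. Every minimiser of $\mathcal L$ over the class satisfies (5) with probability $1-O(1/N)$.*

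## 5 Tightness Results

We test the bounds by constructing decoders that reconstruct without detecting.

**Theorem 5.1 (Failure Above the Thresholds).** *Fix $n\ge2$ objects satisfying (3), a tolerance $\varepsilon$, and a non-affine 1-Lipschitz $C^2$ activation $\sigma$ with bounded second derivative. The constants below do not depend on $N$.*

*(a) For all large $M$ coprime to 6, there are a translation equivariant bijection $u\mapsto z$ of $\Omega^n$ and a convolutional decoder with activation $\sigma$, two hidden layers and $\Lambda=O(N^{1/4})$ such that*

$$\Big\|\phi[z]-\sum_j\tau_{u_j}o_j\Big\|_\infty\le\varepsilon\quad\text{for all }u.$$

*For uniform $u$, each $z_k$ is independent of each $u_j$.*

*(b) The same holds with ReLU activations and $\Lambda=O(1)$.*

*(c) Fix $L\ge1$ and let $N=q^L$, with $q$ a power of four. Some non-convolutional decoder with activation $\sigma$, $L$ hidden layers and $\Lambda\Gamma=O(N^{3/(2L)})$ draws every image $\sum_j\tau_{u_j}o_j$ exactly from a single slot at the origin.*

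The proof is in appendix C. In (a), each keypoint is spread into a faint wave over the whole image. The nonlinearity multiplies two waves, and the product is focused at a weighted average of the two keypoints. A smooth activation is almost linear on faint signals, so the waves must first be amplified by $N^{1/4}$. ReLU is equally nonlinear at every scale and needs no amplification.

Theorem 4.4 and part (a) place the convolutional threshold at $\Lambda\asymp N^{1/4}$ for two hidden layers. Adding identity layers gives the same threshold at every greater fixed depth. Corollary 4.3 and part (c) place the general threshold for $\Lambda\Gamma$ between the orders $N^{1/(8L+8)}$ and $N^{3/(2L)}$.

## 6 Discussion

The results suggest three design rules for sparse scenes.

1. Receptive fields need not be matched to the object size. One can control the decoder's spectral norms instead, for example by spectral normalisation [16], and leave the encoder free.
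2. Positions should be read by decoding one slot at a time. A keypoint can identify an object perfectly while lying far from it.
3. With ReLU, norm control is insufficient. The number of flipped units should also be small, and $n+2$ forward passes verify the condition needed for detection.

There are several limitations. The constants are large, so the bounds describe scaling with $N$ and are not numerically useful at common resolutions. Overlapping objects are exceptions, and there must be no spare slots. Reconstruction must be accurate at every pixel. Finally, corollary 4.5 concerns minimisers of the population loss, and we do not prove that gradient descent finds them.

## 7 Conclusion

In sparse scenes, a heatmap autoencoder does not need a local architecture for reconstruction to imply detection. A smooth decoder of moderate norm is enough. For convolutional decoders with pixel-valued keypoints and distinct rigid objects, the guarantee is exact and extends up to norms of order $N^{1/4}$, where it fails.

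## References

[1] C. Finn, X. Y. Tan, Y. Duan, T. Darrell, S. Levine, P. Abbeel. Deep spatial autoencoders for visuomotor learning. ICRA, 2016.

[2] T. Jakab, A. Gupta, H. Bilen, A. Vedaldi. Unsupervised learning of object landmarks through conditional image generation. NeurIPS, 2018.

[3] M. Longa, J. F. Henriques. Unsupervised object detection with theoretical guarantees. NeurIPS, 2024. arXiv:2406.07284.

[4] T. Daniel, A. Tamar. Unsupervised image representation learning with deep latent particles. ICML, 2022.

[5] A. Blum, K. Ravichandran. A model for combinatorial dictionary learning and inference. arXiv:2407.18436.

[6] J. Brady et al. Provably learning object-centric representations. ICML, 2023.

[7] S. Lachapelle, D. Mahajan, I. Mitliagkas, S. Lacoste-Julien. Additive decoders for latent variables identification and Cartesian-product extrapolation. NeurIPS, 2023.

[8] J. Brady et al. Interaction asymmetry: a general principle for learning composable abstractions. ICLR, 2025.

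[9] J. Brady, B. Schölkopf, T. Kipf, S. Buchholz, W. Brendel. Is generation required for data-efficient perception? ICML, 2026. arXiv:2512.08854.

[10] A. Kori et al. Identifiable object-centric representation learning via probabilistic slot attention. NeurIPS, 2024.

[11] W. Luo, Y. Li, R. Urtasun, R. Zemel. Understanding the effective receptive field in deep convolutional neural networks. NeurIPS, 2016.

[12] J. Donier. Capacity allocation through neural network layers. arXiv:1902.08572.

[13] H. Bahouri, P. Gérard. High frequency approximation of solutions to critical nonlinear wave equations. Amer. J. Math., 1999.

[14] C. Liu, L. Zhu, M. Belkin. On the linearity of large non-linear models: when and why the tangent kernel is constant. NeurIPS, 2020.

[15] L. Bluestein. A linear filtering approach to the computation of discrete Fourier transform. IEEE Trans. Audio Electroacoustics, 1970.

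[16] T. Miyato, T. Kataoka, M. Koyama, Y. Yoshida. Spectral normalization for generative adversarial networks. ICLR, 2018.

## A Proofs of Lemma 4.2 and Theorem 4.1

### A.1 The Effective Receptive Field

Consider hidden layer $l$. Let $a,a',b$ be its pre-activations for the inputs $h,h',0$. Let $D_l=\operatorname{diag}(\sigma'(b_i))$, with $\mathrm{ReLU}'(0)=0$, so that $\|D_l\|\le1$. We claim that

$$\sigma(a)-\sigma(a')=(D_l+Y_l)(a-a'),\qquad Y_l=\operatorname{diag}(y_l),\quad\|y_l\|_2\le\rho.\tag{6}$$

In the smooth case, take $y_l(i)=\int_0^1\sigma'(a_i'+t(a_i-a_i'))\,dt-\sigma'(b_i)$. Then

$$|y_l(i)|\le\tfrac\kappa2\big(|a_i-b_i|+|a_i'-b_i|\big),$$

and both $\|a-b\|_2$ and $\|a'-b\|_2$ are at most $\Lambda n\Gamma$. In the ReLU case, we can take $y_l(i)=0$ unless $h$ or $h'$ flips unit $i$, and $|y_l(i)|\le1$ always. This proves (6).

It follows that

$$\phi(h)-\phi(h')=W_L(D_L+Y_L)W_{L-1}\cdots(D_1+Y_1)W_0\,(h-h').$$

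Expand the product. The term that uses $Y_l$ exactly for $l\in R=\{l_1<\dots<l_r\}$ has the form

$$V_rY_{l_r}V_{r-1}\cdots Y_{l_1}V_0.$$

The matrices $V_0,\dots,V_r$ do not depend on $h,h'$, and the product of their norms is at most $\Lambda$. The $(i,j)$ entry of this term is

$$\sum_{i_1,\dots,i_r}V_r(i,i_r)\cdots V_0(i_1,j)\ y_{l_r}(i_r)\cdots y_{l_1}(i_1).$$

By Cauchy–Schwarz over $(i_1,\dots,i_r)$, its absolute value is at most $\rho^r\sqrt{P_R(i,j)}$, where

$$P_R=V_r^{\circ2}\cdots V_0^{\circ2}$$

and $V^{\circ2}$ is the entrywise square.

Every row and column sum of $V^{\circ2}$ is at most $\|V\|^2$. Hence every row and column sum of $P_R$ is at most $\Lambda^2$. Set $S(i,j)=\sum_R\rho^{|R|}\sqrt{P_R(i,j)}$. By the triangle inequality, its rows and columns have norm at most $\sum_R\rho^{|R|}\Lambda=H$. ∎

### A.2 Detection

**Fields.** Define the influence of location $z$ on pixel $v$, and the field of $z$, by

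$$I(v,z)=\max_{a\in[3]}\sum_{t,c}g(t)\,S\big((v,a),(z+t,c)\big),\qquad F(z)=\{v:I(v,z)>\varepsilon/n\}.$$

The triangle inequality and lemma 4.2 give

$$\sum_vI(v,z)^2\le\Gamma^2H^2,\qquad\sum_zI(v,z)^2\le3\Gamma^2H^2.$$

So each field has at most $T$ pixels, and each pixel lies in $F(z)$ for at most $T$ locations $z$. For a code with at most $n$ slots, the lemma also gives:

> $(\ast)$ If $J\subseteq K$, the inputs $h_J,h_K$ are admissible, and $v\notin F(z_k)$ for all $k\in K\setminus J$, then $|\phi(h_K)(v)-\phi(h_J)(v)|\le\varepsilon$.

**The exceptional set.** Let $Z=\{v:|\phi(0)(v)-\beta(v)|>2\varepsilon\}$. Whenever a code as in the theorem reconstructs a scene, $(\ast)$ shows that

$$Z\subseteq\bigcup_jB_j\cup\bigcup_kF(z_k).\tag{7}$$

If $|Z|>n(s_o^2+T)$, there is no such reconstruction and we take $\mathcal E=\emptyset$. So assume $|Z|\le n(s_o^2+T)\le2ns_o^2T$. If $Z$ is nonempty, fix a pixel $v_0\in Z$.

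Call pixels $v,v'$ *linked* if they are equal, or if $v\in F(z)$ and $v'\in F(z')$ for some $z,z'$ with $F(z)\cap F(z')\ne\emptyset$. The case $z=z'$ is allowed. Each pixel is linked to at most $1+T^4\le2T^4$ pixels.

Let $\mathcal E$ consist of those $u$ for which two different boxes contain linked pixels, or some box meets $Z$, or some box contains a pixel linked to $v_0$. Since the positions are $p$-spread,

$$\Pr(u\in\mathcal E)\le\Big[\tbinom n2\,2s_o^4T^4+2n^2s_o^4T+2ns_o^2T^4\Big]p\le5n^2s_o^4T^4p.$$

**Matching.** Let $u\notin\mathcal E$, and let the code reconstruct $x$. The boxes are disjoint. Each $B_j$ contains a pixel $v_j\notin Z$ with $|x(v_j)-\beta(v_j)|\ge\delta$. Therefore

$$|\phi(h_{[m]})(v_j)-\phi(0)(v_j)|\ge\delta-3\varepsilon>\varepsilon,$$

and by $(\ast)$ some field $F(z_k)$ meets $B_j$.

No field meets two boxes, and $m\le n$. Hence $m=n$, and after renumbering $F(z_j)$ meets $B_j$ and no other box. These $n$ fields are disjoint, since otherwise two boxes would contain linked pixels. Thus the regions $B_j\cup F(z_j)$ are pairwise disjoint.

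Every pixel of these regions is linked to a pixel of a box, so none of them is $v_0$. By (7), $Z$ is empty. That is, $\|\phi(0)-\beta\|_\infty\le2\varepsilon$.

**Part 1.** Let $h_J$ be admissible and fix a pixel $v$.

Suppose $v$ lies in $B_j\cup F(z_j)$ for some $j\notin J$. Then $x_J(v)=\beta(v)$, and $v$ lies in no field indexed by $J$. By $(\ast)$, $\phi(h_J)(v)$ is within $\varepsilon$ of $\phi(0)(v)$, and so within $3\varepsilon$ of $x_J(v)$.

Otherwise $x_J(v)=x(v)$. By $(\ast)$, $\phi(h_J)(v)$ is within $\varepsilon$ of $\phi(h_{[n]})(v)$, and so within $2\varepsilon$ of $x_J(v)$.

**Part 2.** The image $\phi(h_j)-\phi(0)$ is within $5\varepsilon$ of $x_{\{j\}}-\beta$. Its magnitude is therefore at most $5\varepsilon$ outside $B_j$, and at least $\delta-5\varepsilon>5\varepsilon$ at $v_j$. ∎

## B Proofs of Theorem 4.4 and Corollary 4.5

**Step 1: The decoder is nearly additive.** Let $a_l$ be the output of $A_l$ for the code $z$. Let $b_l$ be its value for the zero input, which is constant across pixels. Let $t_{l,k}$ be the change in it caused by keypoint $k$ alone, placed at the origin. With $\Lambda_l=\prod_{i\le l}\max(1,\|W_i\|)$, we have $\|t_{l,k}\|_2\le\Lambda_l$. Put

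$$r_l=a_l-b_l-\sum_k\tau_{z_k}t_{l,k},\qquad\text{so that } r_0=0.$$

Smoothness gives $|\sigma(b+y+y')-\sigma(b+y)-\sigma(b+y')+\sigma(b)|\le\kappa|y||y'|$ for real $b,y,y'$. Telescoping,

$$\Big|\sigma\big(b+\textstyle\sum_ky_k\big)-\sigma(b)-\sum_k\big(\sigma(b+y_k)-\sigma(b)\big)\Big|\le\kappa\sum_{j<k}|y_j||y_k|.$$

Since the layers are equivariant and the activations are 1-Lipschitz,

$$\|r_{l+1}\|_2\le\|W_{l+1}\|\Big(\|r_l\|_2+\kappa\sum_{j<k}\|\tau_{z_j}t_{l,j}\odot\tau_{z_k}t_{l,k}\|_2\Big),$$

where $\odot$ is the entrywise product. For uniform $z\in\Omega^n$, summing over channels $c$ gives

$$\mathbb E\|\tau_{z_j}t_{l,j}\odot\tau_{z_k}t_{l,k}\|_2^2=\frac1N\sum_c\|t_{l,j}(\cdot,c)\|_2^2\,\|t_{l,k}(\cdot,c)\|_2^2\le\frac{\Lambda_l^4}{N}.$$

Minkowski's inequality now yields

$$\big(\mathbb E\|r_L\|_2^2\big)^{1/2}\le\sum_{l<L}\frac{\Lambda}{\Lambda_l}\,\kappa\binom n2\frac{\Lambda_l^2}{\sqrt N}\le\frac{\kappa Ln^2\Lambda^2}{2\sqrt N}.\tag{8}$$

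The uniform distribution on $z$ serves only to count codes. It is not an assumption on the encoder. From now on write $b=b_L$ and $t_k=t_{L,k}$.

**Step 2: Windows determine positions.** We may assume $M>12s$, since otherwise the bound (4) exceeds one. The *window* $U_v$ is the box of radius $3s$ around $v$. Call $u$ *separated* if its pairwise distances exceed $6s$. At most a fraction $18n^2s_o^2/N$ of tuples are not separated. For separated $u$, we have $x(u)=\tau_{u_j}o_j$ on $U_{u_j}$, and

$$|x(u)-\tau_vo_j|<\delta\text{ throughout }U_v\quad\Longrightarrow\quad u_j=v.\tag{9}$$

Indeed, the hypothesis makes $x(u)$ nonzero at some pixel within $s$ of $v$, so some $u_i$ is within $2s$ of $v$. The window then contains $B_i$ and misses all other boxes. Thus $\|\tau_{u_i}o_i-\tau_vo_j\|_\infty<\delta$, and (3) gives $i=j$ and $u_j=v$.

Since $2\varepsilon<\delta$, (9) implies that a code reconstructs $x(u)$ for at most one separated $u$.

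**Step 3: Most codes are generic.** Let $F_k=\{v:|t_k(v)|>\varepsilon/n\}$, so that $|F_k|\le n^2\Lambda^2/\varepsilon^2$. Call $z$ *generic* if $\|r_L\|_2\le\varepsilon$ and no window meets two of the sets $z_k+F_k$. By (8), Markov's inequality and a union bound, the fraction of non-generic codes is at most

$$\frac{\kappa^2L^2n^4\Lambda^4}{4\varepsilon^2N}+\binom n2\Big(\frac{n^2\Lambda^2}{\varepsilon^2}\Big)^2\frac{(12s+1)^2}{N}\le\frac{n^6(18s_o^2+\kappa^2L^2)\Lambda^4}{\varepsilon^4N}.$$

By step 2, this also bounds the fraction of tuples $u$ that are separated and reconstructed by some non-generic code. Put these tuples, and all non-separated ones, in $\mathcal E$.

**Step 4: One scene fixes the shifts.** If no generic code reconstructs a separated scene, we are done. Otherwise fix such a pair $z^*,u^*$.

The window $U_{u_j^*}$ meets one of the sets $z_k^*+F_k$. If it did not, $\tau_{u_j^*}o_j$ would be within $3\varepsilon$ of the constant colour $b$ throughout the window. This is impossible, because it has both a zero pixel and a pixel of magnitude at least $\delta>6\varepsilon$ there.

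Let $\pi(j)$ be this unique $k$, and put $c_j=u_j^*-z^*_{\pi(j)}$. The reconstruction error, the remainder $r_L$ and the sum of the other templates each contribute at most $\varepsilon$ on the window. Translating by $-z^*_{\pi(j)}$, we obtain

$$U_{c_j}\cap F_{\pi(j)}\ne\emptyset,\qquad|b+t_{\pi(j)}-\tau_{c_j}o_j|\le3\varepsilon\ \text{ on }U_{c_j}.\tag{10}$$

Now let any generic $z$ reconstruct any separated scene $x(u)$, and put $v=z_{\pi(j)}+c_j$. By (10), $U_v$ meets $z_{\pi(j)}+F_{\pi(j)}$, so it meets none of the other sets $z_k+F_k$. On this window, $x(u)$ is therefore within $3\varepsilon$ of $b+\tau_{z_{\pi(j)}}t_{\pi(j)}$, and so within $6\varepsilon$ of $\tau_vo_j$. By (9), $u_j=z_{\pi(j)}+c_j$.

If $\pi$ is a permutation, this is (5). If $\pi(i)=\pi(j)$ for some $i\ne j$, all these scenes satisfy $u_i-u_j=c_i-c_j$, an event of probability $1/N$. We add that event to $\mathcal E$, and the statement then holds vacuously for any permutation. Adding the three contributions to $\mathcal E$ gives (4). ∎

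**Proof of corollary 4.5.** The first claim follows from Markov's inequality.

For the second, the Fourier series of a Gaussian sampled on $\mathbb Z^2$ is continuous and, by Poisson summation, strictly positive. The discrete Fourier coefficients of the periodised Gaussian are samples of this series, and Parseval's identity bounds its normalising factor. Hence convolution with $g$ has an inverse whose norm is bounded independently of $N$.

Apply this inverse to channel $j$, convolve with $o_j$, and sum over $j$. This is a linear decoder with $\Lambda=O(1)$. By (9), some encoder returns $u$ on every separated scene, and the loss there is zero. The other scenes have probability $O(1/N)$ and loss $O(1)$. A minimiser does at least as well, and the first claim applies to it. ∎

## C Proof of Theorem 5.1

Choose $b$ with $\sigma''(b)\ne0$ and put

$$Q(t)=\frac{\sigma(b+t)+\sigma(b-t)-2\sigma(b)}{\sigma''(b)}.$$

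This even function uses two hidden units, and $Q(t)=t^2(1+o(1))$ as $t\to0$. Complex signals are stored as pairs of real channels, and consecutive affine maps are merged. Write $e_v$ for the indicator of pixel $v$.

It suffices to compute each $e_{u_j}$, either exactly or with an arbitrarily small fixed error in the supremum norm. A final convolution with $o_j$ and a sum over $j$ then draw the scene. That last map is bounded independently of $N$ in both $\ell^2$ and $\ell^\infty$.

**(a)** Working modulo $M$, define $z$ by

$$3u_1=2z_1+z_2,\qquad 3u_j=2z_j+z_1\quad(j\ge2).$$

The solution is (2), together with $2z_j=3u_j-2u_1+u_2$ for $j\ge3$. This is an equivariant bijection. Each $z_k$ involves at least two positions with invertible coefficients, so it is uniform given any one $u_j$.

For $a\in\{1,2,3\}$, define the chirp

$$\chi_a(v)=M^{-1}\exp\big(2\pi i\,a\,(v\cdot v)/M\big).$$

Since $2a$ is invertible modulo $M$, orthogonality of characters shows that the translates of $\chi_a$ are orthonormal. Convolution with $\chi_a$ is therefore unitary. If $3w=2y+y'$, completing the square gives

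$$\tau_y\chi_2\odot\tau_{y'}\chi_1=M^{-1}\omega\,\tau_w\chi_3,\tag{11}$$

where $\omega$ is a scalar of modulus one that depends on $y,y'$.

For each $j$, let $y,y'$ be the two keypoints in the equation for $3u_j$. The first linear map inverts the Gaussian, as in appendix B, and forms

$$\alpha=\sqrt M\,\tau_y\chi_2,\qquad\alpha'=\sqrt M\,\tau_{y'}\chi_1.$$

It has norm $O(\sqrt M)$, and all entries of $\alpha,\alpha'$ have modulus $M^{-1/2}$.

The first hidden layer approximates each real product $\xi\xi'$ in $\alpha\odot\alpha'$ by $(Q(\xi+\xi')-Q(\xi-\xi'))/4$. The error is $o(1/M)$ at each of the $M^2$ pixels, so it is $o(1)$ in $\ell^2$, uniformly in $z$. By (11), inverting the convolution with $\chi_3$ gives a signal $\zeta$ with $\|\zeta-\omega e_{u_j}\|_2=o(1)$.

The second hidden layer computes

$$\eta^{-2}\big(Q(\eta\operatorname{Re}\zeta)+Q(\eta\operatorname{Im}\zeta)\big).$$

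As $\eta\to0$, this converges to $|\zeta|^2$ uniformly on $|\zeta|\le2$. Fixing a small $\eta$ and then taking $M$ large gives $e_{u_j}$ to the required accuracy. All linear maps after the first have norm $O(1)$, so $\Lambda=O(\sqrt M)=O(N^{1/4})$.

**(b)** Use the same chirps without the factor $\sqrt M$, so that their entries have modulus $r=1/M$. For complex numbers $\zeta,\alpha,\alpha'$ with $|\alpha|=|\alpha'|=r$,

$$|\zeta|=\frac14\int_0^{2\pi}|\operatorname{Re}(e^{-i\theta}\zeta)|\,d\theta,\qquad\frac{\alpha\alpha'}{r}=\frac38\int_0^{2\pi}\big|\alpha+e^{i\theta}\overline{\alpha'}\big|\,e^{i\theta}\,d\theta.$$

The second identity follows by rotating $\theta$ in $\int_0^{2\pi}|1+e^{i\theta}|e^{i\theta}\,d\theta=8/3$.

Substitute the first identity into the second. The resulting integrand is $O(r)$-Lipschitz in the two angles. So for each $\eta>0$, a Riemann sum whose size depends only on $\eta$ computes $\alpha\alpha'/r$ with error at most $\eta r$. Since $|t|=\mathrm{ReLU}(t)+\mathrm{ReLU}(-t)$, this sum is one ReLU layer whose weights do not depend on $M$.

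By (11), this layer outputs $\omega\tau_{u_j}\chi_3$ with $\ell^2$ error at most $\eta$. Invert the convolution with $\chi_3$, and take the modulus in a second layer by a Riemann sum for the first identity. This gives $e_{u_j}$ with error $O(\eta)$. For fixed $\eta$, all linear maps have norm $O(1)$.

**(c)** Identify the pixels with the words in $[q]^L$, and let $\Theta$ be a $q\times q$ Hadamard matrix. Encode a position $t_1\dots t_L$ by a vector $P\in\{\pm1\}^d$, where $d=Lq+1$, with

$$P_0=1,\qquad P_{(l,a)}=\Theta(t_l,a).$$

The slot stores the $n$ vectors at the origin, divided by $\sqrt{nd}$. Thus $C=nd$, $g=e_0/\sqrt{nd}$ and $\Gamma=\sqrt{nd}$. The objects are processed in parallel, as follows.

The state $X_l(w,c)$, for $w\in[q]^l$, will equal $\sqrt q\,P_c$ when $w=t_1\dots t_l$, and zero otherwise. We obtain $X_0$ from the slot by a map of norm $\sqrt{qnd}=O(q)$. Given $X_l$, form

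$$\alpha(w,a,c)=X_l(w,c)/\sqrt q,\qquad\alpha'(w,a,c)=X_l(w,(l+1,a))/\sqrt q.$$

These maps have norms $1$ and $\sqrt{d/q}\le\sqrt{L+1}$. At each index, the two values are either both zero or both in $\{\pm1\}$. For a fixed $\eta$ with $Q(2\eta)\ne0$, one hidden layer therefore computes their product exactly:

$$\alpha\alpha'=\frac{Q(\eta(\alpha+\alpha'))-Q(\eta(\alpha-\alpha'))}{Q(2\eta)}.$$

Now apply the orthogonal map

$$X_{l+1}(wa',c)=q^{-1/2}\sum_a\Theta(a',a)\,(\alpha\alpha')(w,a,c).$$

The rows of $\Theta$ are orthogonal, so $X_{l+1}$ has the required form. After $L$ layers, $X_L(\cdot,0)/\sqrt q$ is the indicator of the position. Only the first linear map has a norm that grows with $q$. Hence $\Lambda=O(q)$ and $\Lambda\Gamma=O(q^{3/2})=O(N^{3/(2L)})$. ∎

## D Normalisation and Attention Layers

**Proposition D.1.** *In a smooth decoder, allow activation layers to be replaced by layers on at most $d$ channels of the form*

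$$\mathcal T(a)(v)=\sum_wK(v,w)\,G(a(v),a(w)),$$

*where $K$ is doubly stochastic and $G$ is $C^2$ with bounded first and second derivatives. Then lemma 4.2 holds with a constant $H$ that depends only on $\Lambda,L,\kappa,n\Gamma,d$ and these derivative bounds. Theorem 4.1 holds with $T=3(n\Gamma H/\varepsilon)^2$.*

*Proof.* Implied constants depend only on the listed quantities. The Jacobian of $\mathcal T$ has bounded absolute row and column sums, so $\mathcal T$ is $O(1)$-Lipschitz. With $a,a',b$ as in appendix A.1, the numbers

$$r_v=\|a(v)-b(v)\|_2+\|a'(v)-b(v)\|_2$$

therefore satisfy $\sum_vr_v^2=O(1)$.

Write $\mathcal T(a)-\mathcal T(a')=(D+Y)(a-a')$, where $D$ is the Jacobian at $b$ and $D+Y$ is the average Jacobian between $a'$ and $a$. The entries in block $(v,w)$ of $Y$ are

$$O\Big(K(v,w)(r_v+r_w)+\mathbf 1_{v=w}\sum_{w'}K(v,w')(r_v+r_{w'})\Big).$$

Let $\Pi$ have all entries of block $(v,w)$ equal to $K(v,w)+\mathbf 1_{v=w}$. By Jensen's inequality and double stochasticity, $Y(i,j)=\sqrt{\Pi(i,j)}\,y(i,j)$ with $\sum_{i,j}y(i,j)^2=O(1)$.

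Repeat the Cauchy–Schwarz step of appendix A.1, summing over both indices of each such $y$. This inserts the fixed matrix $\Pi$ between consecutive factors $V^{\circ2}$. Its row and column sums are at most $2d$, so the lemma follows. Appendix A.2 uses the decoder only through the lemma. ∎

Layer normalisation with a positive stabilising constant has this form, with $K$ the identity. Softmax attention whose queries, keys and values are affine functions of layer-normalised features takes two such layers. The first computes the numerators and denominators, with $K$ proportional to the exponential of a relative position bias on $\Omega$. The second divides them, which is a smooth operation on their compact range. In this case the constants depend on the number of channels and on the size of the logits, but not on $N$.
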